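# UNIFORM QUADRATIC CONVERGENCE OF THE NEWTON METHOD UNDER STATE CONSTRAINTS: A CLASSIFICATION BY ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimality system of a smooth optimal control problem with pure state constraints, using the supremum norm for controls and integrated multipliers. The reference solution is continuous and satisfies linear independence and strong second-order conditions. We find all lists of constraint orders for which these conditions guarantee Aubin continuity of the solution map. We also find all lists for which they guarantee Q-quadratic convergence of the Newton (SQP) method, uniformly in canonical perturbations. The two answers agree: either all orders are equal, or there are exactly two constraints, of orders one and two. The contact sets are arbitrary, and strict complementarity is not assumed. Every other list admits a convex counterexample. For those lists we give a matrix inequality that restores both properties.

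*Mathematics Subject Classification:* 49K40, 49M15, 49J53, 41A15.
*Key words:* generalized equation, Newton's method, state constraints, spline projection.

We are concerned with the generalized equation

$$y\in f(z)+F(z)\tag{1}$$

that expresses first-order optimality in the problem

$$\min\ J(u)=\int_0^1\ell(x,u)\,dt,\qquad \dot x=\varphi(x,u),\quad x(0)=x^0,\quad g_i(x(t))\le0\quad(1\le i\le k).\tag{2}$$

The Newton method for (1),

$$y\in f(z_n)+\nabla f(z_n)(z_{n+1}-z_n)+F(z_{n+1}),\tag{3}$$

is the sequential quadratic programming (SQP) method for (2), with the control as the unknown.

Our setting is the following. The data are $C^\infty$ and $g(x^0)<0$. Constraint $i$ has *order* $q_i\ge1$: the control first appears in the $q_i$-th time derivative of $g_i(x)$, which we denote by $\gamma_i(x,u)$. Put $\Gamma(u)=\gamma(x_u,u)$ and

$$(\mathcal Iw)_i(t)=\int_0^t\frac{(t-\tau)^{q_i-1}}{(q_i-1)!}\,w_i(\tau)\,d\tau .$$

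Then $g(x_u)=\pi+\mathcal I\Gamma(u)$ for a fixed polynomial $\pi$.

For a closed set $\Theta\subset[0,1]$ let $\mathcal C=\{w\in L^2:\pi+\mathcal Iw\le0\text{ on }\Theta\}$. Unless stated otherwise, $\Theta=[0,1]$. Large negative constants $w$ are Slater points. Hence the normal cone $N_{\mathcal C}(w)$ consists of the functions $\eta=\mathcal I^*\mu$, where each $\mu_i\ge0$ is a measure supported where constraint $i$ is active.

In (1) we take $z=(u,\eta)\in L^\infty$ and

$$f(z)=\big(\nabla J(u)+\Gamma'(u)^*\eta,\ -\Gamma(u)\big),\qquad F(z)=\{0\}\times\{w\in L^\infty:\eta\in N_{\mathcal C}(w)\}.$$

The parameter $y=(a,b)\in L^\infty$ changes the cost to $J(u)-\langle a,u\rangle$ and the constraints to $g(x)+\mathcal Ib\le0$. Balls $B_\sigma(\cdot)$ and unmarked norms refer to $L^\infty$. The letter $C$ denotes constants that may change from line to line.

Let $z^*=(u^*,\eta^*)$ solve (1) for $y=0$, with $\eta^*=\mathcal I^*\mu^*$. The map $f$ is smooth near $z^*$, and

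$$\nabla f(z^*)(v,\zeta)=(Av+B^*\zeta,\,-Bv).$$

Here $A$ is multiplication by $R(t)$ plus a symmetric integral operator, where $R$ is the $uu$-Hessian of the Hamiltonian $\ell+p\cdot\varphi+\eta^*\cdot\gamma$. The operator $B$ is multiplication by $D(t)=\gamma_u$ plus a Volterra operator. Both kernels are bounded.

Let $I(t)$ be the set of active indices. We call $z^*$ *regular* if it is continuous and satisfies:

- **(A1)** For each $t$, the rows $D_i(t)$, $i\in I(t)$, are linearly independent.
- **(A2)** Each $R(t)$ is positive definite. Moreover, $\langle Av,v\rangle>0$ for every nonzero $v\in L^2$ such that $(\mathcal IBv)_i=0$ on $\operatorname{supp}\mu_i^*$ for all $i$.

The map $(f+F)^{-1}$ is *Aubin continuous* at $(0,z^*)$ if there is a constant $c$ with the following property. For $y,y'$ near $0$, every solution for $y$ near $z^*$ lies within $c\|y-y'\|$ of a solution for $y'$.

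Dontchev [5] proved that Aubin continuity yields Q-quadratic convergence of (3) uniformly in $y$. In nonlinear programming he characterized a stable form of this convergence by the counterparts of (A1) and (A2). He closed with a remark on optimal control under the hypotheses of [7], which do not cover pure state constraints.

For such constraints the difficulty is that $f$ is differentiable in $L^\infty$, while coercivity gives estimates in $L^2$. With first-order constraints, Dontchev and Hager [6] obtained Lipschitz stability in $L^2$ and a Hölder estimate in $L^\infty$. Malanowski [14] weakened the second-order condition, and Hermant [11] treated a second-order constraint. Lipschitz estimates in $L^\infty$ are known under additional assumptions on the contact set [3, 6]. Bonnans and Festa [2] proved a first-order $L^\infty$ error estimate for Euler's scheme with first-order constraints. Alt and Malanowski [1] established superlinear convergence of SQP. These works do not determine what happens when constraints of different orders are active together.

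We reduce the question to least-squares projection onto vector-valued splines, where each component has its own order and its own knots. With one component, boundedness of this projection is de Boor's conjecture, proved by Shadrin [16]; see also [8, 12]. Lebair and Shen [13] used Shadrin's theorem to obtain Lipschitz estimates in shape-constrained regression.

Equal orders yield to a weighted energy identity, related to Shadrin's auxiliary quadratic form. We combine it with hole filling and with an induction suggested by the theory of unrestricted products of projections [10]. The main work concerns unequal orders. The pair $(1,2)$ requires a cubic Lyapunov function, and all remaining lists admit an amplification across scales.

Our main result is the following.

**Theorem 1.** *For positive integers $q_1,\dots,q_k$ the following are equivalent:*

(i) *Either $q_1=\dots=q_k$, or $k=2$ and $\{q_1,q_2\}=\{1,2\}$.*

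(ii) *For every problem (2) with these orders and every regular $z^*$, the map $(f+F)^{-1}$ is Aubin continuous at $(0,z^*)$.*

(iii) *For every such problem and every regular $z^*$ there are $\sigma,\beta,\gamma>0$ such that, for all $y\in B_\beta(0)$ and $z_0\in B_\sigma(z^*)$, some Newton sequence starting at $z_0$ converges to a solution $z$ for $y$ and satisfies $\|z_{n+1}-z\|\le\gamma\|z_n-z\|^2$.*

For an individual problem, only the constraints that are active simultaneously matter. Put $M(t)=D(t)R(t)^{-1}D(t)^T$.

**Theorem 2.** *Let $z^*$ be regular. Suppose that for each $t$ one of the following holds:*

(a) *The matrix $\big((q_i+q_j)M_{ij}(t)\big)_{i,j\in I(t)}$ is positive definite. This is automatic when the active orders are equal.*

(b) *Exactly two constraints are active, of orders $1$ and $2$.*

*Then there are $\sigma,\beta,h,c,\gamma>0$ with the following properties, for every closed $\Theta\ni1$ that comes within $h$ of each point of $[0,1]$. For $y\in B_\beta(0)$, (1) has a unique solution $z(y)$ in $B_\sigma(z^*)$, and $\|z(y)-z(y')\|\le c\|y-y'\|$. Each $z_0\in B_\sigma(z^*)$ starts a unique Newton sequence in that ball. It converges to $z(y)$, and*

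$$\|z_{n+1}-z(y)\|\le\gamma\|z_n-z(y)\|^2 .$$

The proofs need some facts about splines. Let $\Delta_i\subset\mathbb R$ be a finite knot sequence with multiplicities at most $q_i$. Let $S_i$ be the span of its B-splines $N$ of order $q_i$, normalized so that $0\le N\le1$, and put $S=\prod S_i$. We use two consequences of the de Boor–Fix and Peano formulas [4]:

- **(S1)** If $cN$ is a term of $\eta_i\in S_i$ and $E$ is the longest knot interval in $\operatorname{supp}N$, then $|c|\le C|E|^{-1}\int_E|\eta_i|$. At most $q_i$ supports contain any given point that is not a knot.
- **(S2)** We have $w\perp S_i$ if and only if $w=x^{(q_i)}$ for some $x$ vanishing on $\Delta_i$, counting multiplicities.

For a constant positive definite matrix $M$, define $Pb$ as the $\eta\in S$ with $M\eta-b\perp S$. The operator $P$ is symmetric, so its norms on $L^1$ and $L^\infty$ agree. Its norm on $L^2$ is at most $|M^{-1}|$. We call $(q,M)$ *stable* if the $L^\infty$ norm of $P$ is bounded independently of all the knots. Write $Q=\operatorname{diag}(q_i)$.

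**Lemma 1.** *The pair $(q,M)$ is stable if $QM+MQ$ is positive definite, and also if $q=(1,2)$.*

The second assertion rests on an elementary inequality.

**Lemma 2.** *Let $0<\varepsilon\le1/8$, and let $W$ be a polynomial with $W''=s$ constant. Let $X$ be continuous on $[0,1]$, with $X''=s$ except at finitely many interior zeros of $X$. Assume*

$$\int_0^1(X+\varepsilon W)=0,\qquad XX'+\varepsilon WW'\ge0\ \text{ at }t=0.\tag{4}$$

*At the two endpoints define*

$$V=\begin{cases}\varepsilon^2|W|^3+|X|^3&\text{if }XX'\ge0,\text{ or if }XW<0\text{ and }|X|\le\frac85\varepsilon|W|,\\ \varepsilon^2|W|^3&\text{otherwise.}\end{cases}$$

*Then $V(0)\le V(1)$, and $|X|+|W|\le CV(1)^{1/3}$ on $[0,1]$. If $X$ has a zero, then $(1+\delta)V(0)\le V(1)$. The positive constants $C$ and $\delta$ depend only on $\varepsilon$.*

**Proof.** Subscripts $0,1$ denote endpoint values, and a bar denotes the mean.

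*Case 1: $X$ has no zero.* After a change of sign, $p=-X>0$. The function $n=p+W$ is affine, $\bar p=\varepsilon\bar W$, and $\bar n=(1+\varepsilon)\bar p/\varepsilon\ge9\bar p$. As $p$ is a positive quadratic, $p\le4\bar p$. The formula $\bar p=(2p_0+p_1)/3+p_0'/6$ and its mirror image give

$$p_0\le\tfrac32\bar p\ \text{ if }p_0'\ge0,\qquad p_1\le\tfrac32\bar p\ \text{ if }p_1'\le0.$$

For any nonnegative quadratic $G$, put $U=\int_t^1G$. The function $G^3+3GG'U+\frac32G''U^2$ has derivative $3G'^2U\ge0$. Thus

$$G_1^3-G_0^3\ge3G_0G_0'\bar G+\tfrac32G''\bar G^2.$$

Apply this to $p$ and $W$, and use (4). We obtain

$$p_1^3+\varepsilon^2W_1^3\ge p_0^3+\varepsilon^2W_0^3\qquad\text{whenever }W\ge0\text{ on }[0,1].\tag{5}$$

Suppose $n'\ge0$. If $p_1'<0$, then $W_1\ge\bar n-\frac32\bar p\ge\frac{15}{16}\bar p/\varepsilon$, so $p_1\le\frac85\varepsilon W_1$. Hence $V(1)$ always contains the term $p_1^3$, and (5) settles the case $W\ge0$.

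If instead $W$ is negative somewhere, then $n_0<\frac49\bar n$. Therefore

$$W_0<\tfrac49\bar n,\qquad W_1>\tfrac{10}9\bar n,\qquad W_0+W_1\ge\tfrac{10}9\bar n,$$

which gives $W_1^3-|W_0|^3\ge\bar n^3$. If $V(0)$ contains $p_0^3$, then $p_0\le\frac32\varepsilon\bar n$, so $p_0^3\le\varepsilon^2\bar n^3$. Again $V(0)\le V(1)$.

Suppose $n'<0$, and put $Z=\varepsilon W-p$. Then $(1+\varepsilon)p=\varepsilon n-Z$ and $(1+\varepsilon)W=n+Z$. Condition (4) becomes

$$Z(t)=Z_0(1-3t^2)+Z_0'(t-\tfrac32t^2),\qquad Z_0Z_0'\ge\varepsilon n_0|n'|>0.$$

We have $Z<\varepsilon n_0$ and $Z(1/3)=-Z_1/3$. It follows that

$$|Z|\le|Z_1|=2|Z_0|+\tfrac12|Z_0'|<3\varepsilon n_0.$$

Since $Z_0Z_0'\le Z_1^2/4$, also $|n'|\le\frac94\varepsilon n_0$. Hence $W>0$ and (5) applies.

If $Z_1>0$, then $p_1<\varepsilon W_1$. If $Z_1<0$, then $Z_0,Z_0'>0$ and $\varepsilon|n'|\le\varepsilon Z_0'$, so $(1+\varepsilon)p_1'=\varepsilon n'+6Z_0+2Z_0'>0$. Either way $V(1)$ contains $p_1^3$, and $V(0)\le V(1)$.

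For both signs of $n'$ we have $0<\bar n\le2n_1\le CV(1)^{1/3}$. This bounds $p$ and $W$.

*Case 2: $X$ has zeros.* Let $a$ and $b$ be the first and last zero, and change signs so that $s\ge0$. Set

$$\kappa(t)=-\int_0^bX-\varepsilon\int_0^tW,\qquad \Sigma=\varepsilon WW'+s\kappa .$$

Integration by parts gives $\Sigma(0)=X_0X_0'+\varepsilon W_0W_0'+\int_0^bX'^2\ge0$. Also $\Sigma'=\varepsilon W'^2$, so $\Sigma\ge0$.

Where $s\kappa>0$, let $\xi=\varepsilon WW'/(s\kappa)$. Define $L=\varepsilon^2|W|^3+s\kappa_+^2\psi$, with

$$\psi=\begin{cases}\psi_1(\xi)=\frac92-\frac38(3-\xi)_+^2&\text{if }W>0\text{ on }[0,t],\\ \frac32&\text{if }W(t)\le0,\\ \psi_2(\xi)=\min\{\frac32+\xi,\frac92\}&\text{otherwise.}\end{cases}$$

We claim that $L$ is nondecreasing. Where $s\kappa\le0$ or $W<0$, differentiation gives $L'\ge3\varepsilon|W|\Sigma\ge0$. Where $s\kappa>0$ and $W>0$, it gives

$$L'=\varepsilon s\kappa W\,[\,3\xi-2\psi+(1+\xi)\psi'\,]+\varepsilon\kappa W'^2\psi'.\tag{6}$$

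For $\xi>3$ the bracket equals $3\xi-9$. For $\xi<3$ and $\psi=\psi_1$ it vanishes, and $\psi'>0$. When $\psi_2$ is in use, the convex function $W$ has already vanished, so $\xi\ge0$ and $W'^2\ge2sW$. For $\xi<3$ we then get $L'\ge2\varepsilon s\kappa W\xi$. The only possible jump of $\psi$ is upward, from $9/8$ to $3/2$. This proves the claim.

Next suppose $X_0\ne0$ and $X_0X_0'\ge0$. Then $X_0<0<s$, and $\theta=2|X_0|/(sa^2)\in(0,1]$. Since $X\le0$ on $[0,b]$, we have $\kappa(0)\ge sa^3(1+3\theta)/12$. Also $X_0X_0'=\theta(1-\theta)s^2a^3/4$. Consequently

$$\xi(0)\ge\xi_\theta:=-\frac{3\theta(1-\theta)}{1+3\theta}\ge-\frac13,\qquad \frac{|X_0|^3}{s\kappa(0)^2}\le\frac{18\theta^3}{(1+3\theta)^2}\le\frac98.$$

The identity

$$\psi_1(\xi_\theta)-\frac{18\theta^3}{(1+3\theta)^2}=\frac{9(1-\theta)^3}{8(1+3\theta)}\ge0$$

shows that $L(0)\ge V(0)$ in this situation.

If $X_0X_0'\le0$, then $\xi(0)\ge0$ whenever it is defined. While $\psi_1$ is in use and $s\kappa>0$, we have $\xi'=\varepsilon W'^2/(s\kappa)+(1+\xi)\varepsilon W/\kappa\ge0$. So in all cases $0\le\psi\le9/2$, and $L\ge\varepsilon^2|W|^3$.

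If $s\kappa(1)>0$, put $l=1-b$. By (4), $\int_b^1X=\kappa(1)$. Hence

$$X_1=\frac{2\kappa(1)}l+\frac{sl^2}6>0,\qquad X_1'=\frac{X_1}l+\frac{sl}2>0.$$

The arithmetic-geometric mean inequality gives $X_1^3\ge\frac92s\kappa(1)^2$. In all cases, therefore,

$$\varepsilon^2\max|W|^3\le L(1)\le V(1).\tag{7}$$

It remains to compare $V(0)$ with $V(1)$ when $X_0X_0'<0$, $X_0W_0<0$ and $|X_0|\le\frac85\varepsilon|W_0|$. For this step choose signs so that $W_0>0$. Put $\theta=\min\{1,|X_0|/(\varepsilon W_0)\}$. By (4), $W_0'\ge\theta X_0'$. Since $aX_0'+sa^2/2=|X_0|$, we get $W(\theta a)\ge W_0+\theta^2|X_0|$. By (7),

$$V(1)\ge\varepsilon^2|W_0|^3+\tfrac{75}{64}|X_0|^3.\tag{8}$$

Thus $V(0)\le V(1)$ always holds.

From $X(a)=X(b)=0$ and (4) we obtain

$$X_0^2\le\varepsilon|W_0W_0'|+\tfrac12|sX_0|,\qquad |X_1|\le\tfrac12|s|\ \text{ if }X_1X_1'<0.\tag{9}$$

Together with (7), this gives the asserted bound on $|X|+|W|$.

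Finally, suppose there is no $\delta$. Take a sequence of configurations with $s\ge0$, $V(1)=1$ and $V(0)\to1$. Along a subsequence the polynomials $W$ and $\kappa$ converge. In the situation of (8), $X_0\to0$. In the other situations $L(0)\ge V(0)$. Hence $L\to1$ uniformly.

If $\lim s>0$, the limits of $W$, $W'$, $\kappa$, $\Sigma$ and $\varepsilon WW'-3s\kappa$ are nonzero polynomials. On a closed interval avoiding their zeros, the formulas above bound $L'$ below by a positive constant. This is impossible, so $s\to0$.

Then $\varepsilon^2|W|^3\to1$ uniformly, so $W$ tends to a nonzero constant. By (9) and $V(1)=1$, both $X_0$ and $X_1$ tend to zero. Hence $X\to0$ uniformly, contradicting (4). □

**Proof of Lemma 1.** We use induction on $k$, starting with the trivial case $k=0$. Proper principal submatrices satisfy the first hypothesis, so they give stable pairs. In particular, we may assume that every $S_i\neq\{0\}$. Call an interval *full* if it contains at least $q_i+1$ knots of every $\Delta_i$.

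*Reduction.* It suffices to prove

$$\|Pg\|_1\le C|E|\,\|g\|\qquad\text{when $g$ is supported in a compact full interval }E.\tag{10}$$

Indeed, let $\eta=Pb$ with $\|b\|\le1$. By (10) and symmetry, the mean of $|\eta|$ over any compact full interval is at most $C$. Let $\eta^\sharp(t)$ be the sum of $|c|$ over all terms $cN$ of $\eta$ with $t\in\operatorname{supp}N$.

Fix $\tau$, and let $E$ be the shortest full interval centered at $\tau$. Consider the terms whose supports meet $E$. Those with support longer than $E$ have $|c|\le C$, by (S1) and fullness of $E\cup\operatorname{supp}N$. The others are supported in the concentric interval $3E$, and $\sum|c|\,|\operatorname{supp}N|\le C\int_{3E}|\eta|$. Thus $\int_E\eta^\sharp\le C|E|$.

Choose points $\alpha<\tau<\alpha'$ inside $E$, not knots, at which $\eta^\sharp\le C$. Write $\eta=\eta^\circ+\eta^\partial$, where $\eta^\circ$ collects the terms supported in $(\alpha,\alpha')$. Let $P^\circ$ correspond to the knots in that interval. Then

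$$|\eta^\partial|\le\eta^\sharp(\alpha)+\eta^\sharp(\alpha')\ \text{ on }[\alpha,\alpha'],\qquad \eta^\circ=P^\circ(b-M\eta^\partial).\tag{11}$$

This interval is not full, so one component of the range of $P^\circ$ is trivial. By induction $\|\eta^\circ\|\le C$. Hence $|\eta|\le C$ near $\tau$.

To prove (10), normalize $E=[-1,1]$ and $\|g\|\le1$. Put $\eta=Pg$, so that $\|\eta\|_2\le C$. By reflection it is enough to bound $\int_1^\infty|\eta|$. By (S2), choose $x_i$ vanishing on $\Delta_i$ with $x_i^{(q_i)}=(M\eta-g)_i$.

*The case $QM+MQ>0$.* Write $e(\alpha,\alpha')=\int_\alpha^{\alpha'}t|\eta|^2dt$. Let $[\rho,r]$ be full, with $\rho\ge-1$ and $r\ge1$. Take $\omega(t)=t\chi(t/r)$, where the smooth function $\chi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Since $\omega x_i$ also vanishes on $\Delta_i$,

$$\sum_iq_i^{-1}\int\eta_i\,(\omega x_i)^{(q_i)}=0.$$

Put $w_i=x_i^{(q_i-1)}$. On $(2r,\infty)$ the total integrand equals

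$$t\langle Q^{-1}\eta,M\eta\rangle+\tfrac12\langle M^{-1}w,w\rangle'.$$

Its first term is at least $ct|\eta|^2$ for some $c>0$, by the hypothesis. Let $m=\int_\rho^{2r}|M\eta-g|$. Rolle's theorem gives $|x_i^{(j)}|\le Cr^{q_i-1-j}m$ on $[\rho,2r]$ for $j<q_i$. Therefore

$$e(2r,\infty)\le C\big(e(r,2r)+m^2\big).\tag{12}$$

In particular, $e(1,\infty)\le C$.

Let $r_0=1$. Let $r_{n+1}$ be the least $r\ge2r_n$ for which $[r_n,r]$ is full, or $\infty$ if there is none. We claim that

$$\Big(\int_{r_n}^{r_{n+1}}|\eta|\Big)^2\le Ce(r_n,r_{n+1}).\tag{13}$$

If $r_{n+1}=2r_n$, this is the Cauchy–Schwarz inequality. Otherwise the open interval is not full. Expand the restriction of $\eta$ in B-splines with $q_i$-fold knots at the two ends, replacing $\infty$ by a point beyond all knots. Let $\eta^\partial$ collect the terms that use an end knot, and let $\eta^\circ$ be the rest.

There are at most $2\sum q_i$ terms in $\eta^\partial$. A polynomial $p$ of bounded degree on an interval $E'\subset(0,\infty)$ satisfies $(\int_{E'}|p|)^2\le C\int_{E'}tp^2$. So (S1) gives $\|\eta^\partial\|_1^2\le Ce(r_n,r_{n+1})$. Also $\eta^\circ=-P^\circ M\eta^\partial$, and $P^\circ$ is bounded on $L^1$ by induction. This proves (13).

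Set $e_n=e(r_n,\infty)$, with $e_n=0$ once $r_n=\infty$. Applying (12) to $[r_n,r_{n+1}]$ and using (13), we find $e_{n+2}\le C(e_n-e_{n+2})$. Thus $e_n$ decays geometrically, and summing (13) proves (10).

*The case $q=(1,2)$.* Diagonal $M$ has already been covered. Otherwise, rescale the components so that

$$M=\begin{pmatrix}1&1\\1&1+\varepsilon\end{pmatrix}.$$

For $\varepsilon>1/8$ we have $QM+MQ>0$, so assume $\varepsilon\le1/8$. We may take all knots distinct, because B-splines depend continuously in $L^2$ on their knots and the supremum norm is lower semicontinuous.

Put $X=x_1$, $Y=x_2$ and $W=(Y'-X)/\varepsilon$. By Rolle's theorem these functions are bounded by $C$ on $E$. For $t>1$ we have $X'=\eta_1+\eta_2$ and $W'=\eta_2$. The function $s=W''$ is piecewise constant, and $X''=s$ off $\Delta_1$. The expression $XX'+\varepsilon WW'-sY$ is continuous across both kinds of knots and vanishes for large $t$. Differentiating it gives

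$$XX'+\varepsilon WW'-sY=-\int_t^\infty(X'^2+\varepsilon W'^2).\tag{14}$$

Let $t_0<\dots<t_N$ be the knots of $\Delta_2$ in $[1,\infty)$. Beyond $t_N$ we have $\eta_2=0$, and $X$ is piecewise affine, zero on $\Delta_1$, and eventually constant. So $\int_{t_N}^\infty|\eta|\le|X(t_N)|$. If there are no such knots, the same argument starting at $1$ finishes the proof.

We first bound $\int_1^{t_0}|\eta|$. Put $H=t_0-1$. For $H\le1$, use the $L^2$ bound. For $H>1$, since $W'$ is affine on $[1,t_0]$,

$$|W'(1+)|+H|s|\le CH^{-1/2}\|W'\|_{L^2(1,t_0)}.$$

If $(1,t_0)$ contains no knot of $\Delta_1$, the same estimate holds for $X'$. Then (14) at $1+$ bounds both $L^2(1,t_0)$ norms by $CH^{-1/2}$.

Otherwise let $b$ be the first such knot. Then

$$-X(1)X'(1+)-\int_1^bX'^2=s\int_1^bX\le CH|s|.$$

Now (14) bounds $\|W'\|_{L^2(1,t_0)}$ and $\|X'\|_{L^2(b,t_0)}$ by $CH^{-1/2}$. Moreover, $\int_1^b|X'|\le|X(1)|+H^2|s|\le C$. In either case $\int_1^{t_0}|\eta|\le C$, so $X(t_0)$ and $W(t_0)$ are bounded.

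On each cell $[t_j,t_{j+1}]$ we have $\int(X+\varepsilon W)=0$. By (14), Lemma 2 applies to the cell traversed from right to left. Consequently

$$|X|+|W|\le C(1+\delta)^{-\nu/3}$$

on this cell, where $\nu$ counts the cells to its left in which $X$ has a zero. The variations of $X$ and $W$ on a single cell obey the same bound, since $X''=W''=s$ between the zeros of $X$.

On a run of consecutive cells without zeros, $X-W$ is affine. The function $Z=X+\varepsilon W$ is $C^1$, piecewise quadratic, and has zero mean on each cell. Matching derivatives at an interior node gives

$$|Z(t_j)|\le\tfrac12\max\{|Z(t_{j-1})|,|Z(t_{j+1})|\}.$$

The nodal values therefore decay geometrically from the two ends of the run. So the variations of $X$ and $W$ on the whole run also obey the above bound. Summing over $\nu$ proves (10). □

For finite sets $\Delta_i\subset(0,\infty)$, let

$$S^+(\Delta)=\prod_i\operatorname{span}\{(\tau-t)_+^{q_i-1}:\tau\in\Delta_i\},\qquad t\ge0.$$

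This is the space $S$ obtained by adding a $q_i$-fold knot at $0$. Denote its operator $P$ by $P_\Delta$.

**Lemma 3.** *If (i) of Theorem 1 fails, there is a positive definite $M$ for which the $L^\infty$ norms of $P_\Delta$, with $\Delta_i\subset[1/2,1]$, are unbounded.*

**Proof.** Associate with $\Delta$ the matrix $T$ defined by

$$T\xi=\xi-(P_\Delta M\xi)(0),$$

where $M\xi$ is regarded as a constant function. Given $\Delta^1,\dots,\Delta^N$, use the knots $\bigcup_n\lambda^n\Delta^n$. Write the image of $M\xi$ as $\sum_n\eta^n(t/\lambda^n)$, with $\eta^n\in S^+(\Delta^n)$.

Divide the normal equations of level $n$ by $\lambda^n$ and let $\lambda\to0$. They converge to the nonsingular block triangular system

$$\eta^n=P_{\Delta^n}M\Big(\xi-\sum_{j<n}\eta^j(0)\Big).$$

The value of the image at zero thus tends to $\xi-T_N\cdots T_1\xi$. If some product of such matrices has an eigenvalue of modulus greater than one, repeating that product makes the norms unbounded.

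To move the knots into $[1/2,1]$, rescale and translate them. Then add $q_i$ knots coalescing at $1/2$. The limiting space splits orthogonally at $1/2$, so unboundedness persists.

We may look for the eigenvalue with a semidefinite $M$, provided the relevant Gram matrices are nonsingular, and then perturb $M$. Extra components can be left uncoupled and without knots. It is therefore enough to treat the pairs $p<q$ other than $(1,2)$, and the triples $(1,2,q_3)$.

For pairs take $M=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. Then $T$ has the eigenvalue $1-\varsigma$, where $\varsigma$ is the value at zero of the orthogonal projection of the constant $1$ onto the sum of the two scalar spline spaces.

*Pairs $2\le p<q$.* Use the single knots $p$ and $q$. Put $\phi_r=(1-t/r)_+^{r-1}$ and $\alpha_r=(2r-1)^{-1/2}$. Then $\int\phi_r=\phi_r(0)=1$ and $2\|\phi_r\|_2^2=1+\alpha_r^2$. Write $2\langle\phi_p,\phi_q\rangle=1+\varrho$ and $d=2\|\phi_p-\phi_q\|_2^2$. Inverting the Gram matrix gives

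$$\varsigma=\frac{2d}{d+\alpha_p^2\alpha_q^2-\varrho^2},$$

with a positive denominator. So $\varsigma>2$ if $\varrho>\alpha_p\alpha_q$, that is, if

$$\sqrt2\,\|\phi_p-\phi_q\|_2<\alpha_p-\alpha_q.\tag{15}$$

For $(p,q)=(2,3)$ we have $\varrho=7/27>1/\sqrt{15}$. For real $r\ge3$ and $n=2r-1$, direct integration gives

$$\|\partial_r\phi_r\|_2^2=\frac1{n^3}\Big(\frac{2n}{(n+1)(n-2)}-\frac1{n-1}\Big)<\frac1{2n^3}=\frac12(\partial_r\alpha_r)^2.$$

Integration in $r$ and the triangle inequality now prove (15) for all integers $2\le p<q$.

*Pairs $(1,q)$ with $q\ge3$.* Let $\Delta_2=\{1\}$ and $\phi=(1-t)_+^{q-1}$. Let $\Delta_1$ have first knot $x=h^{(2q-1)/3}$ and last knot $1-h$, where $h$ is small. Denote by $\tilde\phi$ the difference between $\phi$ and its projection onto the first spline space.

Choose the intermediate knots so densely that $\|\tilde\phi\|_2^2\le Ch^{2q-1}$. Since $\int\tilde\phi=h^q/q$ and $\tilde\phi(0)\ge x/2$,

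$$\varsigma-1=\frac{\tilde\phi(0)\int\tilde\phi}{\|\tilde\phi\|_2^2}\ge C^{-1}h^{(2-q)/3}\longrightarrow\infty\quad(h\to0).$$

*Triples $(1,2,q_3)$.* Let $M$ be the Gram matrix of $e_1=(1,0)$, $e_2=(1,\sqrt\varepsilon)$ and $e_3=(1,1)$. Each $T$ induces a map on $w=\sum\xi_ie_i\in\mathbb R^2$.

First take $\Delta_3=\emptyset$, $\Delta_2=\{1\}$ and $\phi=(1-t)_+$. Let $\Delta_1$ have first knot $\varepsilon^{1/3}$ and last knot $1$, with $\|\tilde\phi\|_2^2\le\varepsilon$. The induced map is

$$(1,0)\mapsto0,\qquad(0,1)\mapsto\big(-\tfrac12c\,\varepsilon^{-1/6},\ 1-c\big),\qquad c=\frac{\varepsilon/2}{\|\tilde\phi\|_2^2+\varepsilon/3}\in\big[\tfrac38,\tfrac32\big].$$

Next use just one knot, in the third component. This gives $w\mapsto w-\frac\omega2\langle w,e_3\rangle e_3$, where $\omega=2-1/q_3$. The product has the eigenvalue

$$(1-c)(1-\omega/2)+\tfrac14\omega c\,\varepsilon^{-1/6},$$

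which is large for small $\varepsilon$. □

**Proof of Theorem 2.** *Localization.* For $\tau\in[0,1]$, Lemma 1 gives a bound $c_\tau\ge1$ for the operators associated with the active block of $M(\tau)$. Choose $\delta_\tau>0$ so that the following hold on $U_\tau=[\tau-2\delta_\tau,\tau+2\delta_\tau]\cap[0,1]$:

- the constraints outside $I(\tau)$ are inactive;
- the $I(\tau)$ block of $M(t)$ is positive definite and within $1/(4c_\tau)$ of its value at $\tau$.

Select finitely many $\tau$ whose open $\delta_\tau$-neighborhoods cover $[0,1]$.

Choose a closed neighborhood $\Omega_i\not\ni0$ of the $i$-th contact set. Take it to be a finite union of intervals that misses each selected $U_\tau$ with $i\notin I(\tau)$. For small $\sigma$ and $\beta$, constraint $i$ is inactive outside $\Omega_i$ in both (1) and (3). We may thus define $\mathcal C$ by imposing it only on $\Theta\cap\Omega_i$.

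Let $d(t)$ be a continuous nonnegative diagonal matrix whose $i$-th entry vanishes exactly on $\Omega_i$. Take $|d|\le1/(4c_\tau)$ for all selected $\tau$. Then $\tilde M=M+d$ is positive definite on $[0,1]$.

Suppose $\Delta_i\subset\Omega_i$ are finite, $\eta\in S^+(\Delta)$, and $\tilde M\eta-b\perp S^+(\Delta)$. By (S1), $\int\eta^\sharp\le C\|\eta\|_2\le C\|b\|$. Apply the splitting in (11), with cut points at distances between $\delta_\tau$ and $2\delta_\tau$ from $\tau$, chosen so that $\eta^\sharp\le C\|b\|$ there. Only components in $I(\tau)$ occur in $\eta^\circ$, and

$$\eta^\circ=P^\circ\big(b-\tilde M\eta^\partial+(M(\tau)-\tilde M)\eta^\circ\big),$$

where $P^\circ$ has the constant weight $M(\tau)$. The last term can be absorbed on the left. Hence $\|\eta\|\le C\|b\|$.

Define $\Lambda(b)$ as the unique $\eta$ with $\eta\in N_{\mathcal C}(b-\tilde M\eta)$. Thus $b-\tilde M\eta$ is the projection of $b$ onto $\mathcal C$ in the $\tilde M^{-1}$-weighted $L^2$ norm. Uniformly in $\Theta$,

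$$\|\Lambda(b)-\Lambda(b')\|_p\le C\|b-b'\|_p,\qquad p=2,\infty.\tag{16}$$

Only $p=\infty$ needs proof. For finite $\Theta$, the map $\Lambda$ is piecewise affine along segments. On each piece its increments solve one of the linear problems just estimated. For general $\Theta$, use increasing finite sets that become dense in each $\Theta\cap\Omega_i$. The projections converge in $L^2$, and the estimate passes to the limit.

*The linearized inclusion.* Let $f^*$ be the linearization of $f$ at $z^*$. Extend multipliers by zero for $t>1$. They all belong to the closed subspace

$$\mathcal N=\{\zeta\in L^2(0,1):\zeta_i^{(q_i)}=0\text{ in }(0,\infty)\setminus\Omega_i\}.$$

On $\mathcal N$, multiplication by $d$ coincides with a finite-rank operator with bounded kernel. So for $\zeta\in\mathcal N$,

$$\nabla f(z^*)(v,\zeta)=(Rv+D^T\zeta,\,-Dv+d\zeta)+K(v,\zeta),$$

where $K$ has a bounded kernel. It is compact on $L^2$ and bounded from $L^2$ to $L^\infty$.

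Put $r=\nabla f(z^*)z^*-f(z^*)$. The inclusion $y\in f^*(z)+F(z)$, read in $L^2$, is equivalent to

$$z=\mathcal S(y+r-Kz),\tag{17}$$

where

$$\mathcal S(a,b)=\big(R^{-1}(a-D^T\eta),\,\eta\big),\qquad \eta=\Lambda(b+DR^{-1}a).$$

By (16), $\mathcal S$ is Lipschitz in both norms.

We claim that there are $\epsilon,c>0$, independent of $\Theta$, such that any two solutions within $L^2$ distance $\epsilon$ of $z^*$ satisfy

$$\|z-z'\|_p\le c\|y-y'\|_p,\qquad p=2,\infty.\tag{18}$$

By (17), the case $p=\infty$ follows from the case $p=2$. For the latter we use a compactness argument, as in [11, 14].

If it fails, there are sets $\Theta_n$ and solutions $z_n,z_n'\to z^*$ in $L^2$ with $\|y_n-y_n'\|_2=o(\|z_n-z_n'\|_2)$. The normalized differences $(v_n,\zeta_n)$ converge weakly, along a subsequence, to some $(v,\zeta)$. We have $Av_n+B^*\zeta_n\to0$. Monotonicity of the normal cone gives $\liminf\langle\zeta_n,Bv_n\rangle\ge0$. Since $\langle A\cdot,\cdot\rangle$ is weakly lower semicontinuous, $\langle Av,v\rangle\le0$.

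Both sequences of measures converge to $\mu^*$ as distributions. Each point of $\operatorname{supp}\mu_i^*$ is therefore a limit of active points of either sequence. At these points the difference of the two constraint values is nonnegative for one sequence and nonpositive for the other. The normalized differences of constraint values converge uniformly to $\mathcal IBv$. Hence $(\mathcal IBv)_i=0$ on $\operatorname{supp}\mu_i^*$, and (A2) gives $v=0$.

Now $B^*\zeta=0$ and $\zeta\in\mathcal N$. Let $\tau\ge0$ be least such that $\zeta=0$ a.e. on $(\tau,\infty)$, and suppose $\tau>0$. The components with $\tau\notin\Omega_i$ are polynomials near $\tau$, so they vanish there. The rows of $D$ for the other components are independent near $\tau$. Thus $|\zeta(t)|\le C\int_t^\tau|\zeta|$ just to the left of $\tau$, and Gronwall's lemma contradicts minimality.

So $\zeta=0$, and $K(v_n,\zeta_n)\to0$ in norm. Then (17) gives $\|(v_n,\zeta_n)\|_2\to0$, a contradiction. This proves (18).

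*Existence.* For $\Theta=[0,1]$, the point $z^*$ solves (17) with $y=0$. For other $\Theta$ we construct a solution $z_\Theta$, with parameter $y_\Theta$, such that $\|z_\Theta-z^*\|+\|y_\Theta\|\to0$ as $h\to0$.

Choose a finite $\theta$-net in $\operatorname{supp}\mu_i^*$, including $1$ if it belongs to the support. Subtract from $g_i(x^*)$ a smooth nonnegative function that is small in $C^{q_i}$ and vanishes only on the net and near $0$. Around each net point other than $1$, fix a smooth nonnegative bump supported in $\Omega_i$ and within $\theta$ of that point. Take the supports disjoint and avoiding the other net points. Add the largest multiple of each bump that keeps the function nonpositive on $\Theta$.

These multiples tend to zero with $h$, and each creates an active point of $\Theta$. Move the mass of $\mu_i^*$ to the active points, by distances at most $2\theta$, leaving any atom at $1$ in place. This changes $\eta_i^*$ by an amount that tends uniformly to zero with $\theta$; for $q_i=1$ we use the continuity of $\eta_i^*$. We obtain $\eta\in N_{\mathcal C}(w)$ with $(w,\eta)$ uniformly close to $(\Gamma(u^*),\eta^*)$. Take

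$$z_\Theta=(u^*,\eta),\qquad y_\Theta=\big(B^*(\eta-\eta^*),\,w-\Gamma(u^*)\big).$$

By (18), the map $\xi\mapsto\xi+K\mathcal S(\xi)-r$ is injective on the open set $\{\xi:\|\mathcal S(\xi)-z^*\|_2<\epsilon\}$. Schauder's invariance of domain theorem [9] says that an injective compact perturbation of the identity on an open subset of a Banach space is an open map. Hence the parameters having a solution in this $\epsilon$-ball form an open subset of $L^2$.

For small $h$, (18) shows that this subset is also relatively closed in $\{\|y-y_\Theta\|_2<\epsilon/(2c)\}$. It therefore contains that ball. We obtain a $c$-Lipschitz solution map $s$ on a fixed $L^\infty$ ball about $0$, with $\|s(0)-z^*\|\to0$ as $h\to0$.

*The Newton iteration.* We finish with the contraction argument of [5, 15]. Let $L$ be a Lipschitz constant of $\nabla f$ near $z^*$. Let $e$ be either $f$ or its linearization at a point of $B_\sigma(z^*)$. On this ball, $e-f^*$ is $L\sigma$-Lipschitz and bounded by $2L\sigma^2$.

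Choose $\sigma<\epsilon$ small, with $cL\sigma\le1/4$, and then choose $\beta$ and $h$ small. The map

$$z\mapsto s\big(y-e(z)+f^*(z)\big)$$

is then a contraction of $B_\sigma(z^*)$ into itself. So $y\in e(z)+F(z)$ has exactly one solution there. By (18), any two solutions in the ball, for any parameters, satisfy $\|z-z'\|\le2c\|y-y'\|$.

Finally, $z(y)$ solves the inclusion linearized at $z_n$ with a parameter error of at most $\frac L2\|z_n-z(y)\|^2$. Hence

$$\|z_{n+1}-z(y)\|\le cL\|z_n-z(y)\|^2\le\tfrac12\|z_n-z(y)\|.\qquad\square$$

**Proof of Theorem 1.** Theorem 2 shows that (i) implies (ii) and (iii). Suppose (i) fails, and take $M$ from Lemma 3. Let $\psi$ be smooth, positive on $[0,1/2)$, and zero on $[1/2,1]$. Consider the convex problem with controls $u,r\in\mathbb R^k$:

$$\min\ \frac12\int_0^1\big(\langle M^{-1}u,u\rangle+|r|^2\big)dt,\qquad x_i^{(q_i)}=u_i+r_i^2,\qquad x_i\le\psi,$$

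with zero initial data. It has the form (2) after time is added as a state, and $z^*=0$ is regular.

Let $\mathcal C_1=\{w:(\mathcal Iw)_i\le\psi\text{ for all }i\}$, and define $\Lambda(b)=\eta$ by $\eta\in N_{\mathcal C_1}(b-M\eta)$. Multipliers are nonnegative, so the equation $r_i(1+2\eta_i)=0$ forces $r=0$. The unique solution for $y=(0,b)$ is therefore

$$(u,r,\eta)=(-M\Lambda(b),\,0,\,\Lambda(b)).$$

Each $\eta_i$ is nonnegative, nonincreasing, and polynomial on $[0,1/2)$. Thus $\|\Lambda(b)\|\le C\|\Lambda(b)\|_2\le C\|b\|$.

If (ii) holds, $\Lambda$ is Lipschitz in $L^\infty$ near zero. We show that (iii) implies the same. For small $b$ and bounded $d\ge0$, start (3) at the solution for $b$, with $r$ replaced by $r_0=\sqrt{\theta d}$ componentwise. The first iterate satisfies

$$\eta_1=\Lambda(b-\theta d+2r_0r_1).$$

For small $\theta$, (iii) gives $\|r_1\|+\|\eta_1-\Lambda(b)\|\le C\theta\|d\|$. In particular, $r_0r_1=O(\theta^{3/2})$. Since $\Lambda$ is Lipschitz in $L^2$, every $w\in L^2$ satisfies

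$$|\langle\Lambda(b-\theta d)-\Lambda(b),w\rangle|\le C\theta\|d\|\,\|w\|_1+o(\theta).$$

Integrate this along the segments from $b$ and from $b'$ to $\min\{b,b'\}$. We obtain $\|\Lambda(b)-\Lambda(b')\|\le C\|b-b'\|$ near zero.

Suppose then that $\Lambda$ is $c$-Lipschitz on $B_\beta(0)$, and fix finite sets $\Delta_i\subset[1/2,1]$. Choose smooth $\rho_i\ge0$ that vanish near $0$ and whose zeros in $[1/2,1]$ are exactly $\Delta_i$. Scale them so that $\rho^{(q)}=(\rho_i^{(q_i)})_i$ has norm at most $\beta/2$.

The sets $\{w:(\mathcal Iw)_i\le\lambda(\psi+\rho_i)\text{ for all }i\}$ increase with $\lambda$. Their union is dense in

$$\mathcal C_\Delta=\{w:(\mathcal Iw)_i\le0\text{ on }\Delta_i\text{ for all }i\}.$$

Their multiplier maps $b\mapsto\lambda\Lambda(b/\lambda-\rho^{(q)})$ are $c$-Lipschitz on $B_{\lambda\beta/2}(0)$. As $\lambda\to\infty$, they converge pointwise in $L^2$ to the multiplier map of $\mathcal C_\Delta$, which is therefore $c$-Lipschitz in $L^\infty$.

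Let $\mu_i$ have positive mass at each point of $\Delta_i$ and no other mass. Near $b=M\mathcal I^*\mu$, the multiplier map of $\mathcal C_\Delta$ equals $P_\Delta$. Hence $\|P_\Delta\|\le c$ for every $\Delta$, contradicting Lemma 3. □

We close with the limits of these results. The failure of (iii) is a failure of the uniform quadratic estimate; we do not assert that the iterates diverge. Theorem 2 allows the constraints to be sampled on a grid, but it does not treat control constraints or discretization of the dynamics. Finally, condition (a) is sufficient but not necessary, as case (b) shows. For a list of orders outside (i), the exact set of stable matrices $M$ remains to be determined.

## REFERENCES

[1] W. Alt, K. Malanowski. The Lagrange–Newton method for state constrained optimal control problems. *Comput. Optim. Appl.* **4** (1995), 217–239.

[2] J. F. Bonnans, A. Festa. Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. *SIAM J. Numer. Anal.* **55** (2017), 445–471.

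[3] J. F. Bonnans, A. Hermant. Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods. *ESAIM Control Optim. Calc. Var.* **14** (2008), 825–863.

[4] C. de Boor. *A Practical Guide to Splines.* Revised edition, Springer, 2001.

[5] A. L. Dontchev. Uniform convergence of the Newton method for Aubin continuous maps. *Serdica Math. J.* **22** (1996), 385–398.

[6] A. L. Dontchev, W. W. Hager. Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.* **36** (1998), 698–718.

[7] A. L. Dontchev, W. W. Hager, A. B. Poore, B. Yang. Optimality, stability and convergence in nonlinear control. *Appl. Math. Optim.* **31** (1995), 297–326.

[8] M. von Golitschek. On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem. *J. Approx. Theory* **181** (2014), 30–42.

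[9] A. Granas, J. Dugundji. *Fixed Point Theory.* Springer, 2003.

[10] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

[11] A. Hermant. Stability analysis of optimal control problems with a second-order state constraint. *SIAM J. Optim.* **20** (2009), 104–129.

[12] K. Keryan, M. Passenbrunner. Orthoprojectors on perturbations of splines spaces. arXiv:2004.14365.

[13] T. M. Lebair, J. Shen. Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. Preprint, 2015.

[14] K. Malanowski. Stability analysis for nonlinear optimal control problems subject to state constraints. *SIAM J. Optim.* **18** (2007), 926–945.

[15] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.* **5** (1980), 43–62.

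[16] A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* **187** (2001), 59–137.
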